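\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Res}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{One shuffled SOR sweep per multiplier update:\\
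almost sure convergence of under-relaxed\\ multi-block ADMM in the QP case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomly permuted multi-block Alternating Direction Method of Multipliers (ADMM) is an Augmented Lagrangian Method (ALM) whose inner solver is one shuffled Gauss-Seidel sweep. On equality constrained convex quadratic programs its expected iterates converge. Cipolla and Gondzio obtained almost sure convergence by using a number of shuffled Successive Over-Relaxation (SOR) sweeps which grows with a condition number. We prove that \textit{one} sweep is enough if the relaxation parameter satisfies $\omega\le 1/5$. With the full multiplier step, any penalty and any number of blocks, the method then converges linearly, almost surely and in mean square, on every solvable problem of this class. Up to a logarithm, the number of sweeps is bounded by the \textit{sum} of the inner and outer condition numbers, where the earlier analysis gives their product. For block-separable strongly convex objectives and a suitable penalty, this yields the square-root complexity of accelerated coordinate methods. A fixed order can diverge for every $\omega$, and a shuffled order can diverge for every $\omega\ge1.1$. The case $\omega=1$ remains open.
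\end{abstract}

{\footnotesize
\noindent\textbf{Keywords}: multi-block ADMM, inexact Augmented Lagrangian Method, Randomly Shuffled SOR, almost sure convergence\\
\textbf{MSC2020 Subject Classification:} 90C20 - 90C25 - 65F10
}

\section{Introduction}
This paper concerns the Quadratic Program (QP)
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{\bx\in\mathbb{R}^d}\;& f(\bx):=\tfrac12\bx^TH\bx+\bg^T\bx\\
\hbox{s.t.}\;& A\bx=\bb,
\end{aligned}
\end{equation}
where $H$ is symmetric positive semidefinite and $\bx$ is partitioned into $n$ blocks. We assume that $A\in\mathbb{R}^{m\times d}$ has full row rank and that $\ker H\cap\ker A=\{0\}$. Remark~\ref{rem:singular} replaces these two assumptions by the existence of a solution.

The $n$-block Alternating Direction Method of Multipliers (ADMM) minimizes the Augmented Lagrangian once over each block and then updates the multiplier. For $n\ge3$ it can diverge on \eqref{eq:QP}, as shown in \cite{CHYY}. Sun, Luo and Ye \cite{SLY} proposed visiting the blocks in a new random order at each iteration. They proved that the \textit{expected} iterates converge for nonsingular linear systems, and this was extended to convex QPs in \cite{CLLY,MZY}. Such a statement says little about an individual run. For the variant with randomly assembled blocks, \cite[Sec.~2.2.4]{MZY} gives an example where the expected iterates converge and the iterates do not. The test for almost sure (a.s.) convergence given there has to be checked separately on each instance.

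Our starting point is the work of Cipolla and Gondzio \cite{CG}. They regard these methods as inexact Augmented Lagrangian Methods (iALM), in which a linear system with matrix $H_\beta:=H+\beta A^TA$ is treated by the Randomly Shuffled Successive Over-Relaxation method (RSSOR) of Oswald and Zhou \cite{OZ}. They show that a constant number of sweeps per multiplier update gives a.s.\ convergence when $H$ is positive definite. Their constant depends on the problem and grows with the condition number of the diagonally scaled $H_\beta$. The total work is this constant times the number of outer iterations. Requirements on the inner accuracy also appear for the inexact Uzawa method with a general inner solver \cite{EG,BPV} and for inexact preconditioned ADMM \cite{LXY}.

Other convergent variants change the structure of the iteration. They add a back substitution \cite{HTY} or a backward sweep \cite{CLST}, use proximal terms whose weight grows with $n$ \cite{DLPY}, or make a short multiplier step after each independently sampled group of blocks \cite{GXZ}.

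We ask whether a single shuffled sweep, followed by the full multiplier step, can give a.s.\ convergence on all problems \eqref{eq:QP}. One sweep may reduce the inner error by an arbitrarily small fraction, so an argument based on inner accuracy cannot decide this question.

Our main result, Theorem~\ref{th:main}, gives a positive answer for every relaxation parameter $0<\omega\le1/5$. This threshold does not depend on the data, on the penalty $\beta$, or on the number and sizes of the blocks. Let $D$ be the block diagonal of $H_\beta$ and let $\rho_\beta$ be the convergence factor of the exact ALM. With any fixed number $j\ge1$ of sweeps, the expected squared residual is reduced by a factor $\varepsilon$ within $O(\Theta\log(d\Theta/\varepsilon))$ multiplier updates, where
\[
\Theta=\frac{1}{j\,\omega\,\lambda_{\min}(D^{-1}H_\beta)}+\frac1{1-\rho_\beta}
\]
and the hidden constant is absolute. For $j=1$ the inner and outer condition numbers are thus \textit{added}, whereas in \cite{CG} they are multiplied.

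When $H$ is block diagonal and positive definite, the penalty can be used to balance the two terms. The method then has the square-root complexity known for accelerated methods with independent sampling \cite{LS,ZX,LZ}, although it samples without replacement and has no extrapolation step (Corollary~\ref{cor:acc}).

Under-relaxation alone does not explain the result: with a fixed order, no choice of $\omega$ and $j$ works on all three-block problems. Some restriction on $\omega$ is also needed, since one shuffled sweep can fail for each $\omega\in[1.1,2)$ (Theorem~\ref{th:limits}). We do not settle the range in between. In particular, we do not prove a.s.\ convergence of the unrelaxed method of \cite{SLY}, which has $\omega=1$.

The proof writes the random iteration as its mean, perturbed by a noise proportional to the current residual. This viewpoint comes from mean-square small-gain theory in control \cite{LuS,BF}. In our setting two linear maps on covariance matrices appear. One produces the noise and the other propagates it. Both are self-adjoint, because a random order and its reverse have the same law. Each can therefore be bounded in the Frobenius norm by evaluating it on a single positive definite matrix, and the two matrices need not be the same. We estimate the propagation by an energy identity (Section~\ref{sec:mean}) and the noise by the Efron-Stein inequality (Section~\ref{sec:sor}).

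\subsection*{Test problems}
Two families of problems will be used in Section~\ref{sec:admm}.

\textbf{Problem 1} $H=\operatorname{diag}(H_1,\dots,H_n)$ is positive definite and $A=[A_1,\dots,A_n]$. This includes the computation of the minimum norm solution of a linear system.

\textbf{Problem 2} Given a positive definite matrix $B$ and $\alpha\in(0,1)$, we take $H=(1-\alpha)B$, $A=\sqrt\alpha\,B^{1/2}$ and $\beta=1$, so that $H_\beta=B$.

\section{Augmented Lagrangian and KKT}\label{sec:kkt}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\|\bu\|_X^2:=\bu^TX\bu$. For $\beta>0$ the Augmented Lagrangian of \eqref{eq:QP} is
\[
\mathcal{L}_\beta(\bx,\bmu)=f(\bx)-\bmu^T(A\bx-\bb)+\tfrac\beta2\|A\bx-\bb\|^2 .
\]
Its Hessian $H_\beta$ is positive definite. The iALM starts from a deterministic pair $(\bx^0,\bmu^0)$. At iteration $k$ it computes an approximate solution $\bx^{k+1}$ of
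\begin{equation}\label{eq:inner}
H_\beta\bx=\bchi^k,\qquad \bchi^k:=A^T\bmu^k+\beta A^T\bb-\bg,
\end{equation}
by an inner solver started at $\bx^k$. It then sets
\begin{equation}\label{eq:dual}
\bmu^{k+1}=\bmu^k-\beta(A\bx^{k+1}-\bb).
\end{equation}

\begin{definition}
The scaled residuals and their squared norm are
\[
\by^k:=H_\beta^{-1/2}(H_\beta\bx^k-\bchi^k),\quad
\bnu^k:=\sqrt\beta\,(A\bx^k-\bb),\quad
\Res_k:=\|\by^k\|^2+\|\bnu^k\|^2 .
\]
We also set $C:=\sqrt\beta\,H_\beta^{-1/2}A^T$ and $\alpha:=\lambda_{\min}(C^TC)$.
\end{definition}

Since $\beta A^TA\preceq H_\beta$, we have $\|C\|\le1$ and $0<\alpha\le1$. The exact ALM multiplies the error in $\bmu$ by $I-C^TC$, so $\alpha=1-\rho_\beta$. The Karush-Kuhn-Tucker (KKT) residuals of \eqref{eq:QP} are
\[
H\bx^k+\bg-A^T\bmu^k=H_\beta^{1/2}(\by^k-C\bnu^k),\qquad A\bx^k-\bb=\bnu^k/\sqrt\beta .
\]
The KKT matrix is nonsingular. Hence $(\bx^k,\bmu^k)\mapsto(\by^k,\bnu^k)$ is an affine bijection which sends the primal-dual solution to zero.

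We say that the inner solver has \textit{error matrix} $T_k$ at iteration $k$ if
\[
H_\beta^{-1/2}(H_\beta\bx^{k+1}-\bchi^k)=T_k\by^k .
\]

\begin{lemma}\label{lem:rec}
Let $\bs^k:=H_\beta^{1/2}(\bx^k-\bx^{k+1})$. Then $\bs^k=(I-T_k)\by^k$ and
\begin{equation}\label{eq:rec}
\bnu^{k+1}=\bnu^k-C^T\bs^k,\qquad \by^{k+1}=\by^k-\bs^k+C\bnu^{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The first two identities follow from the definitions. For the last one, \eqref{eq:dual} gives $\bchi^{k+1}=\bchi^k-H_\beta^{1/2}C\bnu^{k+1}$, so that $\by^{k+1}=T_k\by^k+C\bnu^{k+1}$.
\end{proof}

\section{Inexact ALM: the mean iteration}\label{sec:mean}
In this section the correction is $\bs^k=R\by^k$, where $R$ is a fixed symmetric matrix with
\begin{equation}\label{eq:R}
0\prec R\preceq\tfrac{20}{19}I .
\end{equation}
Later $R$ will be the expectation of $I-T_k$. Define
\[
Z:=R^{-1},\qquad K:=Z-\tfrac12I-\tfrac14CC^T,\qquad \Lambda:=\|Z\|+\frac1\alpha .
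\]
Then $\frac15I\preceq Z-\frac34I\preceq K\preceq Z$. We use the energy
\[
V_k:=\|\bp^k\|^2_{K^{-1}}+\|\bnu^k\|^2,\qquad \bp^k:=\by^k-\tfrac12C\bnu^k .
\]

\begin{lemma}\label{lem:energy}
Suppose that \eqref{eq:rec} holds with $\bs^k=R\by^k$ for all $k\ge0$. If $0\le\delta<1/(9\Lambda)$, then
\[
\sum_{k\ge0}(1+\delta)^k\|\bs^k\|^2\le\frac{V_0}{2(1-9\Lambda\delta)} .
\]
\end{lemma}
\begin{proof}
Put $\bw^k:=(\bnu^k+\bnu^{k+1})/2$. From \eqref{eq:rec} and $\by^k=Z\bs^k$ we get
\begin{equation}\label{eq:mid}
\bp^{k+1}-\bp^k=C\bw^k-\bs^k,\qquad \tfrac12(\bp^k+\bp^{k+1})=K\bs^k .
\end{equation}

\underline{Part 1:} the energy identity. By \eqref{eq:rec} and \eqref{eq:mid},
\begin{equation}\label{eq:energy}
V_{k+1}-V_k=2\langle\bs^k,C\bw^k-\bs^k\rangle-2\langle\bw^k,C^T\bs^k\rangle=-2\|\bs^k\|^2 .
\end{equation}
In particular $V_k\le V_0$ and $\sum_k\|\bs^k\|^2\le V_0/2$.

\underline{Part 2:} $\sum_kV_k\le9\Lambda V_0$. Let $F:=C(C^TC)^{-1}$. Then $C^TF=I$, $\|F\|=\alpha^{-1/2}$, and $FC^T$ is an orthogonal projection. The numbers $c_k:=\langle\bp^k,F\bnu^k\rangle$ satisfy
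\[
|c_k|\le\tfrac12\sqrt{\|Z\|/\alpha}\;V_k\le\tfrac14\Lambda V_0 .
\]
By \eqref{eq:mid},
\begin{align*}
c_{k+1}-c_k&=\langle C\bw^k-\bs^k,F\bw^k\rangle-\langle K\bs^k,FC^T\bs^k\rangle\\
&\ge\|\bw^k\|^2-\alpha^{-1/2}\|\bs^k\|\|\bw^k\|-\|Z\|\|\bs^k\|^2
\ge\tfrac12\|\bw^k\|^2-\Lambda\|\bs^k\|^2 .
\end{align*}
Summing over $k$ gives $\sum_k\|\bw^k\|^2\le2\Lambda V_0$. Now substitute $\bp^k=K\bs^k+\frac12(\bs^k-C\bw^k)$ and $\bnu^k=\bw^k+\frac12C^T\bs^k$ in the energy. Since $K^{-1}\preceq5I$,
\begin{align*}
V_k&=\|\bs^k\|_Z^2+\tfrac12\|\bs^k\|^2+\|\bw^k\|^2+\tfrac14\|\bs^k-C\bw^k\|_{K^{-1}}^2\\
&\le(\|Z\|+3)\|\bs^k\|^2+\tfrac72\|\bw^k\|^2 .
\end{align*}
As $\|Z\|+3\le3\Lambda$, we obtain $\sum_kV_k\le(\frac32+7)\Lambda V_0$.

\underline{Part 3:} exponential weights. Part 2 can be started at any index, so $t_k:=\sum_{l\ge k}V_l\le9\Lambda V_k$. Hence $t_{k+1}\le(1-\frac1{9\Lambda})t_k$, and $\Sigma:=\sum_k(1+\delta)^kV_k$ is finite. Using $(1+\delta)^k=1+\delta\sum_{l<k}(1+\delta)^l$ we find
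\[
\Sigma=t_0+\delta\sum_{l\ge0}(1+\delta)^lt_{l+1}\le9\Lambda V_0+9\Lambda\delta\,\Sigma .
\]
Finally, \eqref{eq:energy} and summation by parts give
\[
2\sum_k(1+\delta)^k\|\bs^k\|^2\le V_0+\delta\Sigma\le\frac{V_0}{1-9\Lambda\delta}.\qedhere
\]
\end{proof}

Next we describe how the mean iteration propagates perturbations. Suppose that \eqref{eq:rec} holds with $\bs^k=R\by^k+\bxi^k$. By linearity there are matrices $G_1,G_2,\dots$, depending only on $R$ and $C$, such that
\begin{equation}\label{eq:conv}
\by^k=\overline{\by}^k-\sum_{l=0}^{k-1}G_{k-l}\,\bxi^l ,
\end{equation}
where $\overline{\by}^k$ is the unperturbed solution with the same initial point.

\begin{lemma}\label{lem:gain}
The matrices $G_k$ are symmetric. If $0\le\delta<1/(10\Lambda)$, then
\[
\sum_{k\ge1}(1+\delta)^kG_kR^2G_k\preceq\frac1{1-10\Lambda\delta}\,(2Z+3I)(4Z-3I)^{-1}.
\]
\end{lemma}
\begin{proof}
Take $\by^0=0$, $\bnu^0=0$, $\bxi^0=\bxi$ and $\bxi^k=0$ for $k\ge1$, so that $\by^k=-G_k\bxi$ for $k\ge1$. For the formal power series $\by(t)=\sum_k\by^kt^k$ and $\bs(t)=\sum_k\bs^kt^k$, the recursion reads
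\[
\by(t)=-P(t)\bs(t),\quad \bs(t)=R\by(t)+\bxi,\quad
P(t):=\frac{t}{1-t}I+\frac{t}{(1-t)^2}CC^T .
\]
Therefore $\sum_kG_kt^k=P-PRP+PRPRP-\cdots$, which is symmetric.

After the first step, $\bnu^1=-C^T\bxi$ and $\bp^1=-(I+\frac12CC^T)\bxi=-2(Z-K)\bxi$. Thus
\[
\tfrac12V_1=\bxi^T\big(2ZK^{-1}Z-2Z-I\big)\bxi\le\bxi^T(2Z+3I)(4Z-3I)^{-1}\bxi ,
\]
where we used $K\succeq Z-\frac34I$. For $k\ge1$ the iteration is unperturbed and $\bs^k=-RG_k\bxi$. Apply Lemma~\ref{lem:energy} from the index $1$, and note that $(1+\delta)(1-10\Lambda\delta)\le1-9\Lambda\delta$ because $\Lambda\ge1$.
\end{proof}

For $\delta=0$ the bound does not involve $C$. This is what makes the convergence criterion of the next section a condition on the inner solver alone.

\section{Inexact ALM with a random inner solver}\label{sec:random}
We call a linear map $\Phi$ on symmetric matrices \textit{positive} if $X\succeq0$ implies $\Phi(X)\succeq0$. Self-adjointness refers to the inner product $\tr(XY)$. For $Q\succ0$ we put $|X|_Q:=\|Q^{1/2}XQ^{1/2}\|_F$. Note that $0\preceq X\preceq Y$ implies $|X|_Q\le|Y|_Q$. The next lemma is a matrix form of the classical Schur test.

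\begin{lemma}\label{lem:schur}
Let $\Phi$ be positive and self-adjoint, and let $Q\succ0$ and $c>0$. If $\Phi(\Psi)\preceq c\,Q\Psi Q$ for some $\Psi\succ0$, then $|\Phi(X)|_{Q^{-1}}\le c\,|X|_Q$ for all symmetric $X$.
\end{lemma}
\begin{proof}
The map $\widetilde\Phi(X):=c^{-1}Q^{-1/2}\Phi(Q^{-1/2}XQ^{-1/2})Q^{-1/2}$ is positive and self-adjoint. It satisfies $\widetilde\Phi(X_0)\preceq X_0$ for $X_0:=Q^{1/2}\Psi Q^{1/2}\succ0$. Every symmetric $X$ lies between $-tX_0$ and $tX_0$ for some $t>0$, and then so do all the iterates $\widetilde\Phi^k(X)$. Hence the spectral radius of $\widetilde\Phi$ is at most one. By self-adjointness, $\|\widetilde\Phi(X)\|_F\le\|X\|_F$ for all symmetric $X$, which is the claim.
\end{proof}

\begin{theorem}\label{th:criterion}
Let the error matrices $T_0,T_1,\dots$ be independent copies of a random matrix $T$ such that $\|T\|\le1$ and $T^T$ has the same law as $T$. Suppose that $R:=I-\E T$ satisfies \eqref{eq:R}, and define
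\[
N:=T-\E T,\qquad \Phi(X):=\E(N^TXN),\qquad Q:=R\,(4Z-3I)^{1/2}(2Z+3I)^{-1/2}.
\]
Assume that
\begin{equation}\label{eq:criterion}
\Phi(\Psi)\preceq\eta\,Q\Psi Q\quad\hbox{for some }\Psi\succ0\hbox{ and }\eta\in(0,1).
\end{equation}
Then, for all $k\ge0$,
\[
\E\,\Res_k\le\frac{192\sqrt d\,\Lambda^4}{1-\eta}\Big(1+\frac{1-\eta}{20\Lambda}\Big)^{-k}\Res_0 .
\]
\end{theorem}
\begin{proof}
Put $\delta:=(1-\eta)/(20\Lambda)$ and $\theta:=1+\delta$.

\underline{Part 1:} the two maps. Since $N^T$ has the law of $N$, we also have $\Phi(X)=\E(NXN^T)$. Thus $\Phi$ is positive and self-adjoint. By Lemma~\ref{lem:gain}, the map
\[
\mathcal{G}(X):=\sum_{k\ge1}\theta^kG_kXG_k
\]
is well defined, positive and self-adjoint, and $\mathcal{G}(R^2)\preceq\frac2{1+\eta}Q^{-1}R^2Q^{-1}$. Apply Lemma~\ref{lem:schur} to $\mathcal G$ with $Q^{-1}$ in place of $Q$, and then to $\Phi$. This gives
\begin{equation}\label{eq:loop}
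|\mathcal{G}(\Phi(X))|_Q\le\frac2{1+\eta}|\Phi(X)|_{Q^{-1}}\le\frac{2\eta}{1+\eta}|X|_Q .
\end{equation}

\underline{Part 2:} the second moments. By Lemma~\ref{lem:rec}, $\bs^k=R\by^k+\bxi^k$ with $\bxi^k:=-(T_k-\E T)\by^k$. The vector $\by^k$ depends only on $T_0,\dots,T_{k-1}$. Hence the $\bxi^k$ are martingale differences with covariance $\Phi(Y_k)$, where $Y_k:=\E\,\by^k(\by^k)^T$. From \eqref{eq:conv},
\[
Y_k=\overline{\by}^k(\overline{\by}^k)^T+\sum_{l=0}^{k-1}G_{k-l}\Phi(Y_l)G_{k-l}.
\]
Fix an integer $q$ and let $Y:=\sum_{k=0}^q\theta^kY_k$ and $\overline Y:=\sum_{k\ge0}\theta^k\overline{\by}^k(\overline{\by}^k)^T$. Then $0\preceq Y\preceq\overline Y+\mathcal{G}(\Phi(Y))$. By \eqref{eq:loop}, $|Y|_Q\le\frac2{1-\eta}|\overline Y|_Q$, and so
\[
\tr Y\le\sqrt d\,\|Q^{-1}\|\,|Y|_Q\le\frac{2\sqrt d}{1-\eta}\|Q^{-1}\|\|Q\|\tr\overline Y .
\]

\underline{Part 3:} the constants. Since $Z\succeq\frac{19}{20}I$, we have $\frac8{49}R^2\preceq Q^2\preceq2R^2$. It follows that $\|Q^{-1}\|\|Q\|\le4\|Z\|$. Lemma~\ref{lem:energy} gives $\tr\overline Y\le\|Z\|^2V_0$, and $V_0\le8\Res_0$ because $K^{-1}\preceq5I$. Letting $q\to\infty$,
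\[
\sum_{k\ge0}\theta^k\,\E\|\by^k\|^2\le\frac{64\sqrt d\,\|Z\|^3}{1-\eta}\Res_0 .
\]
For $k\ge1$ we have $C\bnu^k=\by^k-T_{k-1}\by^{k-1}$, so $\alpha\Res_k\le3\|\by^k\|^2+2\|\by^{k-1}\|^2$. The claim follows from $2\theta\le3$ and $\|Z\|^3/\alpha\le\Lambda^4$. For $k=0$ it is trivial.
\end{proof}

Condition \eqref{eq:criterion} does not ask the inner solver to be accurate. The matrix $R$ may be arbitrarily small, provided the fluctuations are small in comparison with it.

\section{The solution of the linear system}\label{sec:sor}
\subsection{Randomly Shuffled SOR}
Let $U_i$ consist of the columns of the identity which belong to block $i$, and let $D_i:=U_i^TH_\beta U_i$. We consider block steps for \eqref{eq:inner} of the form
\begin{equation}\label{eq:step}
\bx\leftarrow\bx-U_iW_i^{-1}U_i^T(H_\beta\bx-\bchi^k),
\end{equation}
with fixed symmetric positive definite matrices $W_i$. Block SOR is the choice $W_i=D_i/\omega$. A \textit{shuffled sweep} performs \eqref{eq:step} once for each block, in a uniformly random order which is independent of all other sweeps. Throughout this section we assume that
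\begin{equation}\label{eq:W}
W_i\succeq5D_i,\qquad i=1,\dots,n .
\end{equation}
This covers RSSOR with $\omega\le1/5$. It also covers the choice $W_i=5\|D_i\|I$, which needs no factorization.

Put $W:=\operatorname{diag}(W_1,\dots,W_n)$ and
\[
E_i:=H_\beta^{1/2}U_iW_i^{-1}U_i^TH_\beta^{1/2},\qquad S:=\sum_{i=1}^nE_i,\qquad
\lambda:=\lambda_{\min}(S)=\lambda_{\min}(W^{-1}H_\beta).
\]
By \eqref{eq:W}, $0\preceq E_i\preceq\frac15I$, and so $E_i^2\preceq\frac15E_i$. Step \eqref{eq:step} has error matrix $I-E_i$. The error matrix $T$ of $j$ shuffled sweeps is a product of $jn$ such factors. Thus $\|T\|\le1$, and reversing the product shows that $T^T$ has the law of $T$.

\subsection{The mean of a shuffled sweep}
The next proof conditions on the first and on the last block of the sweep, an idea taken from \cite{SLY}. The upper bound is the under-relaxed form of the bound $4/3$ proved there. The lower bound does not deteriorate with $n$. Complexity bounds with this feature were recently obtained for randomly permuted coordinate descent in \cite{RPCD}. Here we need an inequality in the semidefinite order.

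\begin{lemma}\label{lem:mean}
The expected error matrix $M$ of one shuffled sweep satisfies
\[
\tfrac{18}{19}\,S(I+S)^{-1}\preceq I-M\preceq\tfrac{20}{19}I .
\]
\end{lemma}
\begin{proof}
We prove this for arbitrary symmetric matrices $0\preceq E_i\preceq\frac15I$, by induction on $n$. For $n=0$ we have $M=I$ and $S=0$.

Let $I-R_i$ be the expected error matrix of a sweep which omits block $i$. The matrix $R_i$ is symmetric, and it is positive semidefinite by the induction hypothesis. Conditioning on the first block, or on the last one, gives
\[
M=\frac1n\sum_i(I-R_i)(I-E_i)=\frac1n\sum_i(I-E_i)(I-R_i).
\]
Averaging the two expressions, we get
\[
I-M=\frac1n\sum_iX_i,\qquad X_i:=J_iR_iJ_i+E_i-\tfrac14E_iR_iE_i,\qquad J_i:=I-\tfrac12E_i .
\]

\underline{Part 1:} the upper bound. We have $J_i^2=I-E_i+\frac14E_i^2\preceq I-\frac{19}{20}E_i$. Therefore $X_i\preceq\frac{20}{19}J_i^2+E_i\preceq\frac{20}{19}I$.

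\underline{Part 2:} the lower bound. Fix $\bu$ and set
\[
\bz:=(I+S)^{-1}\bu,\quad \bv:=\bz-\tfrac12\bu,\quad
a_i:=\|\bu\|_{E_i}^2,\quad b_i:=\langle\bz,E_i(\bu-\bz)\rangle .
\]
With $B_i:=I+S-E_i\succeq I$, we have $J_i\bu=B_i\bz+E_i\bv$ and $\|\bv\|_{E_i}^2=\frac14a_i-b_i$. Hence
\begin{align*}
\|J_i\bu\|^2_{B_i^{-1}}&\le\|\bz\|_{B_i}^2+2\langle\bz,E_i\bv\rangle+\tfrac15\|\bv\|_{E_i}^2
=\langle\bu,\bz\rangle-\tfrac65b_i+\tfrac1{20}a_i,\\
\|J_i\bu\|^2&=\|\bu\|^2-a_i+\tfrac14\|E_i\bu\|^2 .
\end{align*}
The induction hypothesis says that $\frac{18}{19}(I-B_i^{-1})\preceq R_i\preceq\frac{20}{19}I$. It yields
\begin{align*}
\bu^TX_i\bu&\ge\tfrac{18}{19}\big(\|J_i\bu\|^2-\|J_i\bu\|^2_{B_i^{-1}}\big)+a_i-\tfrac5{19}\|E_i\bu\|^2\\
&\ge\tfrac{18}{19}\big(\|\bu\|^2-\langle\bu,\bz\rangle+\tfrac65b_i\big)+\tfrac1{38}\big(\tfrac15a_i-\|E_i\bu\|^2\big).
\end{align*}
The last term is nonnegative. Moreover $\sum_ib_i=\|S\bz\|^2\ge0$ and $\|\bu\|^2-\langle\bu,\bz\rangle=\bu^TS(I+S)^{-1}\bu$. Averaging over $i$ completes the induction.
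\end{proof}

\begin{corollary}\label{cor:mean}
For $j\ge1$ shuffled sweeps, $R=I-\E T$ satisfies \eqref{eq:R}, and $Z=R^{-1}$ satisfies
\begin{equation}\label{eq:Z}
\tfrac{18}{19}Z-I\preceq(jS)^{-1}.
\end{equation}
\end{corollary}
\begin{proof}
By independence, $R=I-M^j$. The eigenvalues $t$ of $M$ lie in $[-\frac1{19},1)$, so \eqref{eq:R} holds. Inverting the lower bound of Lemma~\ref{lem:mean} gives \eqref{eq:Z} for $j=1$. For $j\ge2$ it is then enough to check that
\[
\frac{18/19}{1-t^j}-1\le\frac1j\Big(\frac{18/19}{1-t}-1\Big).
\]
For $0\le t<1$, the inequality $1-t^j\ge jt^{j-1}(1-t)$ gives $\frac1{1-t^j}-1\le\frac1j(\frac1{1-t}-1)$. Multiply this by $\frac{18}{19}$ and add $-\frac1{19}\le-\frac1{19j}$. For $-\frac1{19}\le t<0$, the left side is at most $\frac{18}{19}\cdot\frac{361}{360}-1=-\frac1{20}$, and the right side is at least $-\frac1{10j}\ge-\frac1{20}$.
\end{proof}

\subsection{The variance of shuffled sweeps}
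We use the Efron-Stein inequality in the following form \cite[Th.~3.1]{BLM}. Let $\varphi$ be a square-integrable function of finitely many independent random variables. For each $l$, let $\varphi_l$ be a square-integrable function of all the variables except the $l$-th. Then
\[
\E\|\varphi-\E\varphi\|^2\le\sum_l\E\|\varphi-\varphi_l\|^2 .
\]
The vector-valued statement follows from the scalar one by summing over coordinates.

\begin{lemma}\label{lem:var}
For $j\ge1$ shuffled sweeps, the map $\Phi$ of Theorem~\ref{th:criterion} satisfies
\[
\Phi\big(I+\tfrac19(jS)^{-1}\big)+\tfrac19R(jS)^{-1}R\preceq\tfrac7{45}(2R-R^2).
\]
\end{lemma}
\begin{proof}
Fix $\bu$. Let $i_1,\dots,i_{jn}$ be the blocks in the order in which they are visited. Put $\bu_0:=\bu$ and $\bu_l:=(I-E_{i_l})\bu_{l-1}$, so that $\bu_{jn}=T\bu$. Define
\[
a:=\E\sum_l\|\bu_{l-1}\|_{E_{i_l}}^2,\qquad v:=\E\|N\bu\|^2=\bu^T\Phi(I)\bu .
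\]
We derive three inequalities for these two numbers.

First, $\|\bu_l\|^2\le\|\bu_{l-1}\|^2-\frac95\|\bu_{l-1}\|^2_{E_{i_l}}$ and $\E\|T\bu\|^2=\|(I-R)\bu\|^2+v$. Hence
\begin{equation}\label{eq:v1}
\tfrac95a+v\le\bu^T(2R-R^2)\bu .
\end{equation}

Second, generate each sweep by giving its blocks independent uniform labels in $[0,1]$ and sorting them. Then $T\bu$ is a function of $jn$ independent labels. If we delete from $T$ the factor which carries a given label, the resulting vector does not depend on that label. If this factor is in position $l$, the vector changes by
\[
(I-E_{i_{jn}})\cdots(I-E_{i_{l+1}})E_{i_l}\bu_{l-1},
\]
whose squared norm is at most $\frac15\|\bu_{l-1}\|_{E_{i_l}}^2$. The Efron-Stein inequality gives
\begin{equation}\label{eq:v2}
v\le\tfrac15a .
\end{equation}

Third, $(I-T)\bu=\sum_lE_{i_l}\bu_{l-1}$ and $\sum_lE_{i_l}=jS$. By the Cauchy-Schwarz inequality,
\[
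\langle\bz,(I-T)\bu\rangle^2\le\|\bz\|_{jS}^2\sum_l\|\bu_{l-1}\|^2_{E_{i_l}}\quad\hbox{for every }\bz .
\]
Thus $\E\|(I-T)\bu\|^2_{(jS)^{-1}}\le a$. Since $I-T=R-N$ and $\E N=0$, this means
\begin{equation}\label{eq:v3}
\bu^T\big[\Phi((jS)^{-1})+R(jS)^{-1}R\big]\bu\le a .
\end{equation}

By \eqref{eq:v3}, the quadratic form on the left side of the lemma is at most
\[
v+\tfrac19a=\tfrac7{45}\big(\tfrac95a+v\big)+\tfrac{38}{45}\big(v-\tfrac15a\big).
\]
Now apply \eqref{eq:v1} and \eqref{eq:v2}.
\end{proof}

\subsection{Using RSSOR in iALM}
We can now prove the main result.

\begin{theorem}\label{th:main}
Consider problem \eqref{eq:QP} with any block partition, any $\beta>0$ and any starting point. Fix $j\ge1$. At each iteration, perform $j$ shuffled sweeps of \eqref{eq:step} from $\bx^k$, and then the multiplier update \eqref{eq:dual}. Assume \eqref{eq:W}, which holds for RSSOR with $0<\omega\le1/5$, and let
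\[
\Theta:=\frac1{j\lambda}+\frac1{1-\rho_\beta}.
\]
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\,\Res_k\le2\cdot10^5\sqrt d\;\Theta^4\exp\Big(-\frac{k}{2000\,\Theta}\Big)\Res_0 .
\end{equation}
Moreover $\Res_k=o\big(e^{-k/(2000\Theta)}\big)$ a.s., so $(\bx^k,\bmu^k)$ converges a.s.\ and $R$-linearly to the primal-dual solution.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:mean}, the only hypothesis of Theorem~\ref{th:criterion} left to verify is \eqref{eq:criterion}. Since $\Phi$ is positive, we may replace both occurrences of $(jS)^{-1}$ in Lemma~\ref{lem:var} by the lower bound \eqref{eq:Z}. With
\[
\Psi:=\tfrac89I+\tfrac2{19}Z=\tfrac2{855}(45Z+380I)\succ0
\]
we obtain
\[
\Phi(\Psi)\preceq R^2\big[\tfrac7{45}(2Z-I)-\tfrac2{19}Z+\tfrac19I\big]=\tfrac2{855}R^2(88Z-19I).
\]
The right side and $Q\Psi Q$ are both functions of $Z$. Every eigenvalue $z$ of $Z$ is at least $19/20$, and therefore
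\[
44(45z+380)(4z-3)-45(88z-19)(2z+3)=50770z-47595>0 .
\]
This proves \eqref{eq:criterion} with $\eta=44/45$.

By \eqref{eq:Z}, $\|Z\|\le\frac{19}{18}(1+\frac1{j\lambda})$, so $\Lambda\le\frac{37}{18}\Theta$. Theorem~\ref{th:criterion} now gives
\[
\E\,\Res_k\le8640\big(\tfrac{37}{18}\big)^4\sqrt d\;\Theta^4\Big(1+\frac1{1850\,\Theta}\Big)^{-k}\Res_0 .
\]
Since $\Theta\ge1$, we have $\log(1+\frac1{1850\Theta})\ge\frac1{1851\Theta}$. This proves \eqref{eq:main}. It also shows that $\sum_ke^{k/(2000\Theta)}\Res_k$ has finite expectation, so the terms of this series tend to zero a.s.
\end{proof}

In particular, for $\varepsilon\in(0,1/2)$ we have $\E\,\Res_k\le\varepsilon\Res_0$ after $O(\Theta\log(d\Theta/\varepsilon))$ iterations. The constants in \eqref{eq:main} are large, and we have not tried to optimize them.

\begin{remark}\label{rem:singular}
The theorem extends to every convex problem \eqref{eq:QP} which has a solution, for positive definite $W_i$ satisfying \eqref{eq:W}. A KKT point exists in this case, so $H_\beta\bx^k-\bchi^k\in\operatorname{range}(H_\beta)$ and $\bnu^k\in\operatorname{range}(A)$. Read $H_\beta^{-1/2}$ as a pseudoinverse and restrict all matrices to these two subspaces. Lemma~\ref{lem:rec} still holds because $\operatorname{range}(A^T)\subseteq\operatorname{range}(H_\beta)$. The restrictions of $S$ and $C^TC$ are positive definite. Hence the bounds on $\Res_k$ hold, with $\lambda$ and $1-\rho_\beta$ equal to the smallest positive eigenvalues of $S$ and $C^TC$. By \eqref{eq:step} and \eqref{eq:dual}, the increments of $\bx^k$ and $\bmu^k$ are $O(\|\by^k\|)$ and $O(\|\bnu^{k+1}\|)$. The iterates therefore converge linearly, a.s.\ and in mean square, to a possibly random KKT point.
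\end{remark}

\section{Consequences for (Random) ADMM}\label{sec:admm}
For $j=1$ and $W_i=D_i/\omega$, an iteration of the method is as follows. Draw a uniformly random order of the blocks. In this order, and always using the latest values of the other blocks, set
\begin{equation}\label{eq:radmm}
\bx_i^{k+1}=(1-\omega)\bx_i^k+\omega\,\arg\min_{\bx_i}\mathcal{L}_\beta(\bx,\bmu^k).
\end{equation}
Then update the multiplier by \eqref{eq:dual}. For $\omega=1$ this is the randomly permuted ADMM of \cite{SLY,CLLY}. For $\omega=1/5$ it is the same method with the proximal term $2\|\bx_i-\bx_i^k\|_{D_i}^2$ added to each subproblem. The block systems to be solved have the same matrices in both cases.

The additive form of $\Theta$ has the following consequence for separable objectives.

\begin{corollary}\label{cor:acc}
For Problem~1 let
\[
L:=\max_i\lambda_{\max}(A_iH_i^{-1}A_i^T),\qquad \sigma:=\lambda_{\min}(AH^{-1}A^T),\qquad \kappa:=L/\sigma .
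\]
Run \eqref{eq:radmm} and \eqref{eq:dual} with $\omega=1/5$ and $\beta=(L\sigma)^{-1/2}$. Then $\Theta\le6(1+\sqrt\kappa)$. For $\varepsilon\in(0,1/2)$, we have $\E\,\Res_k\le\varepsilon\Res_0$ after
\[
O\Big((1+\sqrt\kappa)\log\frac{d(1+\kappa)}\varepsilon\Big)
\]
sweeps in total.
\end{corollary}
\begin{proof}
We have $D_i=H_i+\beta A_i^TA_i\preceq(1+\beta L)H_i$ and $H_\beta\succeq H$. Hence $1/\lambda\le5(1+\beta L)$. With $X:=\beta AH^{-1}A^T$, the Woodbury formula gives $C^TC=X(I+X)^{-1}$, so $1/\alpha=1+1/(\beta\sigma)$. Add the two bounds and apply Theorem~\ref{th:main}.
\end{proof}

The product $(1+\beta L)(1+1/(\beta\sigma))$ exceeds $\kappa$ for every $\beta$. An analysis which multiplies these inner and outer estimates therefore cannot produce the square root. The dual objective of Problem~1 is, up to sign, a $\sigma$-strongly convex sum of $n$ convex functions with $L$-Lipschitz gradients. Up to logarithms, our count of $n(1+\sqrt\kappa)$ block updates is that of the optimal incremental method for such sums \cite{LZ}.

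Our last result shows that the dependence on $\Theta$ is of the right order, that shuffling cannot be dropped, and that $\omega$ must be restricted.

\begin{theorem}\label{th:limits}
Each of the following occurs on strongly convex instances of \eqref{eq:QP}.
\begin{enumerate}
\item[(i)] For all $\lambda\in(0,1/5]$, $\rho_\beta\in(0,1)$ and $j\ge1$, there is an instance with one variable on which the iteration of Theorem~\ref{th:main} has spectral radius at least $1-5/\Theta$.
\item[(ii)] For all $\omega\in(0,2)$ and $j\ge1$, there is an instance with three scalar blocks on which the iALM with $j$ SOR sweeps in a fixed order diverges from almost every starting point.
\item[(iii)] For all $\omega\in[1.1,2)$, there is an instance on which the expected iterates of \eqref{eq:radmm} and \eqref{eq:dual} diverge from almost every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Problem~2 with scalar blocks, for which $C=\sqrt\alpha\,I$. Let $r$ be an eigenvalue of $I-T$ in (i) and (ii), and of $I-\E T$ in (iii). By \eqref{eq:rec}, the roots of
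\[
\pi(\zeta):=(\zeta-1)^2+r(\zeta-1)+\alpha r\zeta
\]
are eigenvalues of the corresponding iteration matrix. A root of modulus greater than one gives divergence from all starting points outside a proper affine subspace.

(i) Take $B=1$, $\omega=\lambda$ and $\alpha=1-\rho_\beta$. Then $r=1-(1-\lambda)^j\le\min\{1,j\lambda\}$. The product of the roots is $1-r$, so one root has modulus at least $1-r$. If $r\ge4\alpha$, then $\pi(1-2\alpha)\le0<\pi(1)$, so one root is at least $1-2\alpha$. In all cases the spectral radius is at least $1-\min\{j\lambda,4\alpha\}\ge1-5/\Theta$.

(ii) Take $B=\one\one^T+\epsilon I\in\mathbb{R}^{3\times3}$, where $\one$ is the vector of ones, and any $\alpha\in(0,1)$. All orders are equivalent by symmetry. One sweep has error matrix $I-B^{1/2}X^{-1}B^{1/2}$, where $X$ is lower triangular with diagonal $(1+\epsilon)/\omega$ and ones below the diagonal.

As $\epsilon\to0$, the matrix $\epsilon B^{-1}$ tends to the orthogonal projection onto $\one^\perp$. The compression of $X$ to this plane has limiting eigenvalues
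\[
\frac1\omega-\frac12\pm\frac{\mathrm{i}}{2\sqrt3}.
\]
These are therefore limits of eigenvalues of $\epsilon B^{-1}X$. Hence one sweep has an eigenvalue $1-\epsilon s+o(\epsilon)$ with $s$ not real, and for $j$ sweeps we may take $r=j\epsilon s+o(\epsilon)$. The roots of $\pi$ are $1\pm\sqrt{-\alpha j\epsilon s}+o(\sqrt\epsilon)$. The square root has a nonzero real part, so for small $\epsilon$ one root has modulus greater than one.

(iii) Take $B=I+\frac3{2n}(\one\one^T-I)\in\mathbb{R}^{n\times n}$ with $n\ge2$. The matrix $I-\E T$ commutes with all permutation matrices, so $\one$ is one of its eigenvectors. An SOR sweep for $B\bx=\one$ started at zero assigns the value $\omega(1-\frac{3\omega}{2n})^{l-1}$ to the $l$-th coordinate visited. The eigenvalue belonging to $\one$ is therefore
\[
r=\Big(1+\frac{3(n-1)}{2n}\Big)\frac\omega n\sum_{l=1}^n\Big(1-\frac{3\omega}{2n}\Big)^{l-1}
\longrightarrow\frac53\big(1-e^{-3\omega/2}\big)\quad(n\to\infty).
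\]
The limit exceeds $4/3$ because $\omega\ge1.1>\frac23\log5$. For large $n$ and $\alpha$ close to one we get $\pi(-1)=4-(2+\alpha)r<0$, so $\pi$ has a root below $-1$.
\end{proof}

\section{Conclusions}
For solvable equality constrained convex QPs, the iALM with RSSOR and $\omega\le1/5$ needs no condition on the inner accuracy. Any fixed number of sweeps, including one, gives linear convergence a.s.\ and in mean square with the full multiplier step. With one sweep the complexity bound is the sum of the inner and outer condition numbers, up to a logarithm. This gives an accelerated rate for block-separable strongly convex objectives.

We do not expect $1/5$ to be the largest admissible relaxation parameter. Whether a single shuffled sweep suffices for $\omega=1$ remains open.

\end{document}
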